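\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{lems}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf The Resolution Limit of Phylogenetic Latent Space Models for Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phylogenetic latent space models tie together $M$ networks on $V$ nodes through a hidden tree, along which the latent positions evolve as Brownian motions. We determine how much of this tree can be learned when $V$ grows and the average degree stays bounded. We assume that the data follow the model, with known hyperparameters and an exchangeable tree whose typical clade at depth $t$ has $V^{1-A(t)+o(1)}$ leaves, for a Lipschitz and strictly increasing $A$. For $M$ of order $\log V$, the mutual information between positions and networks is
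$V\min_t\{A(t)\log V+M\iota_V(t)\}+o(V\log V)$,
where $\iota_V$ is an information curve of one classical latent space network. When the limiting minimizer $t^*$ is unique, it is a sharp resolution limit. The posterior recovers the tree down to depth $t^*$, outside a vanishing fraction of the nodes, and no method can find a deeper relative of a typical node. Under the Yule prior, $t^*$ jumps from $0$ to $1$ at $M=\log V/\iota_V(0)$, while other priors give a partially resolved hierarchy. Methods that use only the sum of the adjacency matrices need at least $V^{A(t)-o(1)}$ networks to reach depth $t$.
\end{abstract}

\section{Introduction}\label{sec1}
Latent space models explain the edges of a network by the distances between unobserved node positions \citep{hoff}. In their classical form these positions are independent, so that a node with few edges cannot be placed accurately. The phylogenetic latent space model (\textsc{phylnet}) of \citet{pavone} generates the positions by Brownian motion along an unknown tree. When several networks are observed on the same nodes, each has its own positions and all share the tree. The construction has two purposes: to reveal a nested hierarchy among the nodes, and to let the estimated positions borrow information from one another.

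\citet{pavone} support these goals with identifiability results, and with posterior consistency for a fixed number $V$ of nodes as the number $M$ of networks diverges. In their applications, however, $M$ is smaller than $V$, and the consensus trees leave some splits unresolved. This raises questions that a theory with fixed $V$ cannot address. Which levels of a large hierarchy do $M$ networks determine? What exactly does one network gain from the others? How much is lost by summing the networks, as is done there to apply hierarchical clustering and the model of \citet{clauset}?

We answer these questions for well-specified networks of bounded average degree, with known hyperparameters and trees that grow regularly on the logarithmic scale. A positive fraction of the nodes is then isolated in every network, so borrowing is essential. The answer is a trade-off. Assigning all the nodes to clades at depth $t$ costs about $A(t)V\log V$ nats, where $A$ describes the growth of the tree. Given this assignment, each network still carries $V\iota_V(t)$ nats about its own positions. Theorem~\ref{thm:info} shows that the total information is the smallest possible sum of these terms. Theorem~\ref{thm:res} shows that the best depth, when unique, separates the part of the tree that the posterior recovers from the part that no method can find. Theorem~\ref{thm:agg} shows that summing the networks raises the number required from logarithmic to polynomial in $V$.

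The closest model we know is the multi-view block model of \citet{cohen}, where each layer is a block model whose labels are a random function of a shared flat partition. They give bounds on the number of layers needed for weak recovery of that partition. Thresholds are also available for multilayer models with two communities \citep{lei,gong}. In phylogenetics, logarithmic or polylogarithmic numbers of characters suffice under conditions on the branch lengths \citep{dmr,mrs}, and \citet{gray} recover a tree from high-dimensional features. In those works the characters are observed. Here each character is seen through a few edges, whose other endpoints are unknown as well. Even for one sparse block model, computing the mutual information is delicate \citep{coja,dominguez}. Our formula reduces the problem to a single network without having to solve the latter.

The formula resembles the free energy of the generalized random energy model \citep{derrida}, whose connection with hierarchical codes was studied by \citet{merhav}. The main obstacle here is that the nodes must be located jointly, on a tree that they all share. We overcome it by an interpolation that starts from random hash bits identifying the ancestors of each node, and trades these bits for networks one at a time. This builds on random binning \citep{cover} and on the pinning method \citep{montanari,coja}.

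Section~\ref{sec2} sets out the model, Section~\ref{sec3} states the results, and Section~\ref{sec4} discusses their limits. All proofs are in the Supplementary Material.

\section{Sparse Phylogenetic Latent Space Models}\label{sec2}

\subsection{Trees and their growth profile}\label{sec21}
Let $\Upsilon$ be a random ultrametric tree of height one whose leaves are the nodes $1,\dots,V$. For $v\ne u$, let $t_{vu}\in[0,1)$ be the distance from the root, or \emph{depth}, of their last common ancestor, and set $t_{vv}=1$. The clade of $v$ at depth $t$ is $Q_v(t)=\{u:t_{vu}\ge t\}$, and $\cP_t$ is the partition into these clades. Throughout, the law of $\Upsilon$ is invariant under relabeling of the leaves, and
\begin{equation}\label{growth}
\frac{\log|Q_1(t)|}{\log V}\longrightarrow 1-A(t)\quad\text{in probability, for every }t\in(0,1),
\end{equation}
where the \emph{growth profile} $A:[0,1]\to[0,1]$ is Lipschitz and strictly increasing, with $A(0)=0$.

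Consider, for example, a Yule tree of rate $b$ conditioned to have $V$ leaves at height one. In a planar ordering, consecutive leaves split at independent depths with distribution function $(e^{bt}-1)/(e^b-1)$ \citep{lambert}. The clades at depth $t$ are therefore runs of geometric length, and \eqref{growth} holds with $A(t)=t$ whenever $b/\log V\to1$. This includes the inverse-Gamma prior on $b$ of \citet{pavone}, if the pair $(b,\Upsilon)$ is conditioned on $V$ leaves. Indeed, that event has probability $e^{-b}(1-e^{-b})^{V-1}$ given $b$, which forces $b/\log V\to1$ in probability. Raising all the depths to the power $1/k$, as in \citet{pagel}, gives $A(t)=t^k$ for $k\ge1$.

\subsection{Model formulation for multiple sparse networks}
Fix $K\ge1$, $\sigma>0$ and $\lambda>0$, all known, and let $B_t$ be a Brownian motion in $\R^K$ of rate $\sigma^2$ started at zero. Given $\Upsilon$, run $M$ independent branching copies of $B$ along the tree, which we call layers. Let $z^{(m)}_v(t)$ be the position in layer $m$ of the ancestor of $v$ at depth $t$. Write $z_v^{(m)}=z_v^{(m)}(1)$ and $\bZ^{(m)}=(z^{(m)}_v)_{v\le V}$. Given the positions, the edges of the undirected networks $\bY^{(1)},\dots,\bY^{(M)}$ are independent, with probabilities $\theta(z_v^{(m)},z_u^{(m)})$, where
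\begin{equation}\label{model}
\operatorname{logit}\theta(z,z')=a-|z-z'|,\qquad e^a=\rho=\lambda/V.
\end{equation}
This is \textsc{phylnet} with an intercept that keeps the expected degrees below $\lambda$. Its centering parameters do not affect the edges and are set to zero. All probabilities refer to the joint law of the tree, the positions and the networks. We denote entropy and mutual information, in nats, by $H$ and $I$.

\subsection{The information curve of the classical model}
Let $z^\circ_1(\cdot),\dots,z^\circ_V(\cdot)$ be independent copies of $B$, and let $\bY^\circ$ be one network generated by \eqref{model} from their endpoints. This is the classical latent space model. Define
\begin{equation}\label{iota}
\iota_V(t)=V^{-1}\,I\big(\bZ^\circ(1);\bY^\circ\mid \bZ^\circ(t)\big),\qquad t\in[0,1].
\end{equation}
This curve involves neither the tree nor $M$. For an independent copy $B'$ of $B$, put $\kappa=e^{-|B_1-B_1'|}$ and $\kappa_t=\E[\kappa\mid B_t,B_t']$.

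\begin{Proposition}\label{prop}
The function $\iota_V$ is concave, $\iota_V(1)=0$, and $|\iota_V(t)-\iota_V(s)|\le C|t-s|^{1/4}$ with $C$ independent of $V$. Every subsequential limit $\iota$ is strictly decreasing. For $\lambda\le1$ it satisfies
\[
0\le \tfrac{\lambda}{2}\,\E[\kappa\log(\kappa/\kappa_t)]-\iota(t)\le C'\lambda^2,
\]
where $C'$ depends only on $K$ and $\sigma$.
\end{Proposition}

Thus every sequence of values of $V$ has a subsequence along which $\iota_V$ converges uniformly. We neither prove nor need convergence of the whole sequence.

\section{Resolution of the Tree $\Upsilon$}\label{sec3}

\subsection{A variational formula for the information}

\begin{Theorem}\label{thm:info}
Under \eqref{growth}--\eqref{model}, if $M/\log V$ is bounded away from zero and infinity, then
\[
I\big(\bZ^{(1:M)};\bY^{(1:M)}\big)=V\min_{0\le t\le1}\big\{A(t)\log V+M\iota_V(t)\big\}+o(V\log V).
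\]
\end{Theorem}

The upper bound comes from revealing $\cP_t$ and treating the networks separately. The substance is the lower bound, which says that no other use of the shared tree describes the networks more economically.

\subsection{Posterior consistency down to the depth $t^*$}
Suppose that $\iota_V\to\iota$, and let
\[
\psi(\alpha)=\min_{0\le t\le1}\{A(t)+\alpha\iota(t)\}.
\]
Each minimizer $t$ gives a supergradient $\iota(t)$ of the concave function $\psi$. Since $\iota$ is strictly decreasing, the minimizer is unique for all but countably many $\alpha$.

To state what cannot be learned, we use a deliberately modest goal. A \emph{pairing rule} is a possibly randomized function of the data that assigns to each node $v$ a node $\hat u(v)\ne v$. We say that it \emph{fails at depth $t$} if
\[
V^{-1}\sum\nolimits_v\Prob\big(t_{v\hat u(v)}\ge t\big)\longrightarrow0 .
\]
A tilde denotes a joint draw of the tree and the paths from the posterior given $\bY^{(1:M)}$.

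\begin{Theorem}\label{thm:res}
Under \eqref{growth}--\eqref{model}, let $V\to\infty$ along a sequence on which $\iota_V\to\iota$ and $M/\log V\to\alpha\in(0,\infty)$. Suppose that $A+\alpha\iota$ has a unique minimizer $t^*$.
\begin{enumerate}
\item[(a)] $I(\bY^{(M)};\bY^{(<M)})=V\{\iota(0)-\iota(t^*)\}+o(V)$. If $t^*<1$, then also
\[
I(\bY^{(M)};\bY^{(<M)}\mid\cP_{t^*})=o(V),\qquad I(\bY^{(M)};\cP_{t^*}\mid\bY^{(<M)})=o(V).
\]
\item[(b)] For every layer $m$, with the minimum taken over orthogonal matrices,
\[
\E\min_{O}V^{-1}\sum\nolimits_v\big|z_v^{(m)}(t^*)-O\tilde z_v^{(m)}(t^*)\big|^2\longrightarrow0 .
\]
\item[(c)] There is a random set $U$ of nodes such that, in probability,
\[
|U|/V\to1\qquad\text{and}\qquad\max_{v,u\in U}\big|\min(\tilde t_{vu},t^*)-\min(t_{vu},t^*)\big|\to0 .
\]
\item[(d)] Every pairing rule based on $\bY^{(1:M)}$ fails at every fixed depth $t>t^*$.
\end{enumerate}
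\end{Theorem}

Part (a) identifies what is borrowed. When $t^*<1$, all the other networks together predict a given one as well as the partition $\cP_{t^*}$ does, and neither source adds to the other, up to $o(V)$ in logarithmic loss. Parts (c) and (d) show that the limit is sharp. Split depths up to $t^*$ are estimated uniformly over almost all the nodes. Beyond $t^*$, a typical node has polynomially many relatives and not one of them can be named.

\subsection{The Yule prior and partially resolved trees}
Under the Yule prior, $A+\alpha\iota$ is concave and so attains its minimum at an endpoint.

\begin{Corollary}\label{cor}
Let $A(t)=t$, fix $\eps\in(0,1)$, and put $M^*=\log V/\iota_V(0)$, which has order $\log V$.
\begin{enumerate}
\item[(a)] If $M\ge(1+\eps)M^*$, then Theorem~\ref{thm:res}(b)--(c) hold with $t^*=1$.
\item[(b)] If $M\le(1-\eps)M^*$, then $I(\bY^{(M)};\bY^{(<M)})=o(V)$ and every pairing rule fails at every fixed positive depth.
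\end{enumerate}
\end{Corollary}

This is an all-or-nothing transition of the kind found by \citet{reeves} in sparse regression. Above $M^*$, the posterior locates almost every node in a given network, including almost all the nodes that have no edge in it.

The jump is a feature of the prior. For $A(t)=t^k$, suppose that $\alpha\iota(0)<1$ and $2^{-k}<\alpha\{\iota(0)-\iota(1/2)\}$. Then $A+\alpha\iota$ is smaller at $1/2$ than at either endpoint, so every minimizer lies in $(0,1)$. When the minimizer is unique, the coarse levels of the hierarchy are recovered and the fine ones remain hidden.

\subsection{The cost of aggregating the networks}

\begin{Theorem}\label{thm:agg}
Under \eqref{growth}--\eqref{model}, fix $t\in(0,1)$ and $\eps>0$. If $M\le V^{A(t)-\eps}$, then every pairing rule based only on $\sum_{m\le M}\bY^{(m)}$ fails at depth $t$.
\end{Theorem}

Under the Yule prior, the posterior thus reaches any depth $t<1$ with $(1+\eps)M^*=O(\log V)$ networks. Any method applied to their sum needs at least $V^{t-o(1)}$.

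\begin{Remark}
These results concern fixed depths. They do not assert exact recovery of the topology, and the negative statements do not exclude information about splits within $o(1)$ of the root or of $t^*$.
\end{Remark}

\section{Conclusions}\label{sec4}
For sparse networks, the learnable part of a \textsc{phylnet} hierarchy is set by comparing two curves, the growth profile of the tree and the information curve of one classical network. The same comparison determines what the networks borrow from each other.

Our statements are averaged over a correctly specified prior, with $(K,\sigma,\lambda)$ known. They concern the exact posterior, and we do not know whether a polynomial-time algorithm reaches $t^*$. It would also be useful to treat trees whose parts grow at different exponents, where the resolution should vary from clade to clade.

\bigskip
\begin{center}\Large\bf Supplementary Material\end{center}
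\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}
Write $n=\log V$. Constants $C,c>0$ depend only on $(K,\sigma,\lambda)$, while $O(\cdot)$ and $o(\cdot)$ may depend on all the fixed parameters. ``With high probability'' (w.h.p.) means with probability tending to one. Dyads are denoted by $e$, and we drop the layer index when only one layer is involved.

We use the nearest-point map $q$ onto a fixed finite set $\cG\subset\R^K$, with $\delta_q=\sup_t\E|B_t-q(B_t)|\le1$. The symbol $\eps_q$ stands for $C\sqrt{\delta_q}$, with $C$ changing from line to line. It can be made arbitrarily small by refining $\cG$.

The divergence between Bernoulli laws with means $p,p'\le\rho$ satisfies
\begin{equation}\label{kl}
\frac{(p-p')^2}{2\rho}\le\kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}.
\end{equation}
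For any two laws $P,P'$ and any event $F$,
\begin{equation}\label{change}
P(F)\log\{1/P'(F)\}\le\KL(P\,\|\,P')+\log2 .
\end{equation}
Side information $S$ will always be independent of $\bY$ given $\bZ$. Then $I(\bZ;\bY\mid S)=H(\bY\mid S)-H(\bY\mid\bZ)$. Adding $S'$ to the conditioning lowers this by $I(S';\bY\mid S)$, which lies between $0$ and $H(S'\mid S)$.

We also use the following \emph{decorrelation} property. If two Brownian paths coincide up to time $\tau$ and then move independently, the covariance of two fixed bounded functions of them tends to zero with $\tau$. This follows from backward martingale convergence and Blumenthal's zero-one law. By \eqref{growth}, $t_{12}\to0$ in probability. Hence the average of a bounded function of the paths, over any deterministic set of at least $V/2$ nodes, converges in $L^2$ to its Brownian mean.

In particular, $V^{-1}\sum_ue^{-|z-z_u|}\to\E e^{-|z-B_1|}$ in probability, uniformly in $z$, because these test functions are uniformly bounded and Lipschitz. Let $w_v$ indicate that $v$ is isolated, and put $\varphi(z)=\exp(-\lambda\E e^{-|z-B_1|})$. Then, uniformly over $v\ne u$,
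\begin{equation}\label{iso}
\E[w_v\mid\bZ]=\varphi(z_v)+o_P(1),\qquad\E[w_vw_u\mid\bZ]=\varphi(z_v)\varphi(z_u)+o_P(1).
\end{equation}
The function $\varphi$ is Lipschitz and not constant. Its Hermite expansion shows that $\gamma(t)=\operatorname{Var}\E[\varphi(B_1)\mid B_t]$ is a nonzero power series with nonnegative coefficients and $\gamma(0)=0$. So $\gamma$ is strictly increasing.

We first prove four lemmas.

\begin{lems}\label{cont}
Let $\bZ,\bZ'$ be arrays of $M\times V$ positions, jointly distributed with $S$ in any way, and let $\bY,\bY'$ be generated from them by \eqref{model}. If $\delta=(MV)^{-1}\sum_{m,v}\E\min(1,|z_v^{(m)}-z_v'^{(m)}|)$, then
\[
|I(\bZ;\bY\mid S)-I(\bZ';\bY'\mid S)|\le CMV\sqrt\delta .
\]
\end{lems}

\begin{proof}
Generate $y_e$ and $y_e'$ from the same uniform variable, and put $W=(\bZ,\bZ')$. The pairs $(y_e,y_e')$ are independent given $W$, so
\[
I(\bZ;\bY\mid S)-I(\bZ';\bY'\mid S)\le I(W;\bY\mid\bY',S)\le\sum\nolimits_eI(W;y_e\mid y_e').
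\]
A Bernoulli variable with random mean $r$ carries at most $5(\E r^2)^{1/2}$ nats about $r$. To see this, bound the information by $\E\,\kl(r,r_0)\le2(\E r^2+r_0^2)/r_0$, with $r_0=(\E r^2)^{1/2}/2$. Apply this to the indicator of $y_e\ne y_e'$. Its mean is $(\theta_e-\theta_e')_+/(1-\theta_e')$ given $y_e'=0$, and $(\theta_e'-\theta_e)_+/\theta_e'$ given $y_e'=1$. Since $\theta_e,\theta_e'\le\rho$, each case contributes at most $C(\rho\,\E|\theta_e-\theta_e'|)^{1/2}$. Finally, $|\theta_e-\theta_e'|\le\rho\min(1,|z_v-z_v'|+|z_u-z_u'|)$ for $e=(v,u)$. Sum over dyads and layers using Jensen's inequality.
\end{proof}

\begin{lems}\label{unequal}
In the classical model, for any integer $L\ge1$ and any $\tau_1,\dots,\tau_V\in\{0,1/L,\dots,1\}$,
\[
I\big(\bZ^\circ(1);\bY^\circ\mid(z_v^\circ(\tau_v))_{v\le V}\big)\ge\sum\nolimits_v\iota_V(\tau_v).
\]
Moreover, $l\mapsto\iota_V(l/L)$ is concave.
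\end{lems}

\begin{proof}
Let $\xi_{v,l}$ be the increment of $z_v^\circ$ over $[(l-1)/L,l/L]$. By the Markov property, we may condition on the increments up to $\tau_v$ in place of $z_v^\circ(\tau_v)$. The increments are independent, so conditioning on some of them can only increase the information between the others and $\bY^\circ$. By exchangeability of the nodes, $I(\xi_{S,l};\bY^\circ\mid\xi_{\cdot,<l})$ is therefore a convex function of $|S|$. It vanishes at $|S|=0$ and equals $V\Delta_l$ at $|S|=V$, where $\Delta_l=\iota_V((l-1)/L)-\iota_V(l/L)$. Hence it is at most $|S|\Delta_l$.

With $S_l=\{v:\tau_v\ge l/L\}$, the chain rule now gives
\[
I\big((\xi_{S_l,l})_{l\le L};\bY^\circ\big)\le\sum\nolimits_l|S_l|\Delta_l=\sum\nolimits_v\{\iota_V(0)-\iota_V(\tau_v)\}.
\]
Subtracting from $V\iota_V(0)$ proves the first claim. The levels are exchangeable too, so $\Delta_l$ is nondecreasing, which proves the second.
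\end{proof}

\begin{lems}\label{coarse}
Fix $t\in[0,1)$ and, in one layer, let $\bar z=(q(z_v(t)))_{v\le V}$. Then
\[
H(\cP_t)\le A(t)Vn+o(Vn),\qquad H(\bar z\mid\cP_t)=o(V),\qquad|I(\bZ;\bY\mid\bar z)-V\iota_V(t)|\le\eps_qV+o(V).
\]
Consequently $I(\bZ;\bY\mid\cP_t)\le V\iota_V(t)+o(V)$ and $I(\bZ;\bY)=V\iota_V(0)+o(V)$.
\end{lems}

\begin{proof}
The list of clade sizes takes at most $2^V$ values. Given this list, there are at most $\prod_vV/|Q_v(t)|$ partitions, so \eqref{growth} gives the first bound. The expected number of clades is $V\E|Q_1(t)|^{-1}=o(V)$, and $\bar z$ is constant on clades, which gives the second.

The sequence $(\bar z_v,q(z_v))_v$ is exchangeable and takes values in a finite set. By decorrelation, its empirical law has the same limit as that of its classical counterpart $(\bar z^\circ_v,q(z_v^\circ))_v$. Both sequences are uniform orderings of their values, so they can be coupled with $o(V)$ expected disagreements. By Fano's inequality, conditioning on $\bar z^\circ$ in place of $\bar z$ then changes the information by $o(V)$. Lemma~\ref{cont} reduces the third bound to the classical model.

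In that model, replace the positions by $\bar z_v^\circ+z_v^\circ(1)-z_v^\circ(t)$, at a cost $\eps_qV$. For these new positions, conditioning on $\bar z^\circ$ and conditioning on $\bZ^\circ(t)$ give the same information. This proves the third bound. For the last two claims, use $I(\bZ;\bY\mid\cP_t)\le I(\bZ;\bY\mid\bar z)+H(\bar z\mid\cP_t)$ and the case $t=0$, and refine $q$.
\end{proof}

The next lemma shows that positions at one depth determine the tree above that depth. Stack the layers into vectors $z_v(t)\in\R^D$, where $D=KM$, and use the norm $\|z\|^2=|z|^2/(D\sigma^2)$ with its inner product. The squared norm of an increment of duration $h$ tends to $h$ in probability as $D\to\infty$.

\begin{lems}\label{rigid}
Let $D\ge\alpha_0n$ for a fixed $\alpha_0>0$. Let $(\Upsilon,z)$ and $(\tilde\Upsilon,\tilde z)$ each have the prior law, coupled in any way, and let $O$ be any random orthogonal matrix. Suppose that $\|z_v(t_0)-O\tilde z_v(t_0)\|\to0$ in probability for an independent uniform node $v$. Then the conclusion of Theorem~\ref{thm:res}(c) holds with $t_0$ in place of $t^*$.
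\end{lems}

\begin{proof}
Absorb $O$ into $\tilde z$. We shall use only properties of $\tilde z$ that are invariant under $O$. If $t_{vu}<s$, then $\|z_v(s)-z_u(s)\|^2$ has the conditional law of $2(s-t_{vu})\chi_D^2/D$. Since $\Prob(\chi_D^2\le xD)\le(ex)^{D/2}$, a union bound shows that, for fixed $s$, w.h.p.
\begin{equation}\label{sep}
s-t_{vu}\le C_1\|z_v(s)-z_u(s)\|^2\quad\text{for all }v,u,\qquad C_1=e^{1+6/\alpha_0}.
\end{equation}
The same holds in the second tree. Let $\ell\ge1$ be a Lipschitz constant of $A$, and define $h_0$ by $\alpha_0/(1024h_0)=65\ell C_1+1$. We claim that if $\|z_v(t)-\tilde z_v(t)\|\to0$ in probability, then the same holds at $s=t-h\ge0$ for any $0<h\le h_0$.

Suppose not. These distances are tight, so there are $r,\beta>0$ such that, along a subsequence, $\|z_v(s)-\tilde z_v(s)\|\in[2r,3r]$ with probability at least $3\beta$. Fix $0<\zeta<\min(h,r^2/100)$, and put $s'=s+\zeta$ and $\xi_v=z_v(t)-z_v(s')$. Call $v$ \emph{typical} in a tree if its clades at depths $s$, $s'$ and $(s-64C_1r^2)_+$ satisfy \eqref{growth}, up to a deterministic error that tends to zero slowly enough. Call $v$ \emph{bad} if it is typical in both trees, if $\|z_v(s)-\tilde z_v(s)\|\in[2r,3r]$, and if
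\[
\|\tilde z_v(s)\|\le2,\quad\|z_v(s')-z_v(s)\|^2\le2\zeta,\quad\|z_v(t)-\tilde z_v(s)\|^2\le h+\zeta,\quad\|\xi_v\|^2\ge h-2\zeta .
\]
Typicality and the displayed conditions hold w.h.p. So, with probability at least $\beta$, a fraction at least $\beta$ of the nodes is bad. Then some depth-$s$ clade $\tilde Q$ of $\tilde\Upsilon$ contains at least $V^{1-A(s)-o(1)}$ bad nodes.

Fix a $\zeta$-net of the ball of radius $2$ with at most $(5/\zeta)^D$ points. Let $y$ be a net point within $\zeta$ of the common value of $\tilde z_v(s)$ on $\tilde Q$, and put $b_v=z_v(s')-y$. A bad node of $\tilde Q$ has $r\le\|b_v\|\le4r$ and $\|\xi_v+b_v\|^2\le h+5\zeta$. Expanding the square shows that it satisfies
\begin{equation}\label{pull}
v\text{ is typical in }\Upsilon,\qquad\|b_v\|\le4r,\qquad\langle\xi_v,b_v\rangle\le-r^2/4 .
\end{equation}
Choose an integer $k\ge1024h\log(5/\zeta)/r^2$. Let $N$ count the tuples $(y,v_1,\dots,v_k)$, with $y$ in the net, whose nodes satisfy \eqref{pull} and lie in distinct depth-$s'$ clades of $\Upsilon$. The depth-$s'$ clade of a typical node has size $V^{1-A(s')+o(1)}$, and $A(s')>A(s)$. Hence $N\ge V^{k(1-A(s))-o(1)}$ with probability at least $\beta$.

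Now condition on $\Upsilon$ and its paths up to depth $s'$, on the event that \eqref{sep} holds at $s'$. For fixed $y$, the nodes satisfying the first two conditions of \eqref{pull} lie in one clade at depth $(s-64C_1r^2)_+$. There are thus at most $V^{1-A(s)+65\ell C_1r^2}$ of them. The third condition has probability at most $\exp\{-Dr^2/(512h)\}$, independently for nodes in distinct depth-$s'$ clades. The conditional mean of $N$ is therefore at most
\[
(5/\zeta)^D\big(V^{1-A(s)+65\ell C_1r^2}e^{-Dr^2/(512h)}\big)^k\le V^{k(1-A(s)-r^2)}.
\]
Markov's inequality gives a contradiction, which proves the claim.

Iterating, the positions agree asymptotically at every fixed $s\le t_0$. Take a finite grid of mesh $\eps$ in $[0,t_0]$, and let $U$ be the set of nodes whose two positions are within $\eps$ at all the grid depths. Then $|U|/V\to1$. If $v,u\in U$ and $t_{vu}\ge s$ for a grid depth $s$, then $\|\tilde z_v(s)-\tilde z_u(s)\|\le2\eps$, and \eqref{sep} gives $\tilde t_{vu}\ge s-4C_1\eps^2$. The same holds with the trees exchanged. Let $\eps\to0$ slowly.
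\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Clearly $\iota_V(1)=0$. For $s<t$, delete from each position its increment over $[s,t]$. For the resulting positions, conditioning on the paths up to $s$ or up to $t$ gives the same information. Lemma~\ref{cont} then gives the H\"older bound, and concavity follows from Lemma~\ref{unequal}.

By independence of the nodes, $\iota_V(0)-\iota_V(t)\ge I(z_1^\circ(t);w_1)$. For $t>0$ this has a positive limit, by the classical version of \eqref{iso} and because $\gamma(t)>0$. A concave function with $\iota(t)<\iota(0)$ for all $t>0$ is strictly decreasing.

Order the dyads, and let $\bar\theta_e=\E[\theta_e\mid\bZ^\circ(t)]$ and $\hat\theta_e=\E[\theta_e\mid\bZ^\circ(t),y_{<e}]$. The chain rule gives
\[
V\iota_V(t)=\sum\nolimits_e\E\,\kl(\theta_e,\bar\theta_e)-\sum\nolimits_e\E\,\kl(\hat\theta_e,\bar\theta_e).
\]
By \eqref{kl}, the bound $\E\kappa_t^{-1}\le\E\kappa^{-1}<\infty$ and dominated convergence, the first sum is $V(\lambda/2)\E[\kappa\log(\kappa/\kappa_t)]+o(V)$. For the second, condition on $\bZ^\circ(t)$. With probability at least $1-2\lambda$, neither endpoint of $e$ has an earlier edge. The likelihood factors involving these endpoints then have product in $[e^{-4\lambda},1]$, so $|\hat\theta_e-\bar\theta_e|\le(e^{4\lambda}-1)\rho$. Otherwise the difference is at most $\rho$. For $\lambda\le1$, \eqref{kl} thus bounds each term by $C'\lambda\rho$, and the second sum by $C'\lambda^2V$.
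\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
For fixed $t<1$, the information is at most $H(\cP_t)+M\,I(\bZ^{(1)};\bY^{(1)}\mid\cP_t)$. Lemma~\ref{coarse} and the equicontinuity of $\iota_V$ give the upper bound. For the lower bound, fix $q$ and an integer $L$, and put $t_l=l/L$.

\medskip\noindent\textbf{Step 1. Independent tips.}
Call the leaves of the tree \emph{tips}. By exchangeability, we may attach the nodes to the tips by an independent uniform bijection. We first replace this bijection by independent uniform tips $X=(X_1,\dots,X_V)$.

To couple the two, draw $X$ and remove the surplus nodes, chosen uniformly, from each overfull clade at depth $1-\eps$. Send them uniformly to the vacant places, and match nodes to tips uniformly within each clade. The resulting bijection is uniform by symmetry. The expected number of nodes that change clade is at most $\E\sum_Q|Q|^{1/2}=o(V)$. Since $\eps$ is arbitrary, Lemma~\ref{cont} shows that the replacement costs $o(Vn)$.

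Let $g_m(x)$ be the image under $q$ of the position of tip $x$ in layer $m$, and put $G^{(m)}_v=g_m(X_v)$. For the rest of this proof, $\bY^{(m)}$ is generated from the positions $G^{(m)}$. Let $\Omega$ consist of the tree, its paths and all the auxiliary maps introduced below. From now on every entropy, information and posterior is conditional on $\Omega$. By Lemma~\ref{cont}, the information in the theorem is at least
\begin{equation}\label{reduce}
Vn-H(X\mid\bY^{(1:M)})-\eps_qMV-o(Vn).
\end{equation}

\medskip\noindent\textbf{Step 2. Interpolation.}
Put $R_l=A(t_l)$ for $l<L$, and $R_L=1$. A \emph{level-$l$ bit} of node $v$ is the value at $Q_{X_v}(t_l)$ of a uniformly random map from the depth-$t_l$ clades to $\{0,1\}$. Every bit has its own independent map. For each node and each $1\le l\le L$, a \emph{block} contains an independent Poisson number of level-$l$ bits, with mean
\[
\mu_l=(R_l-R_{l-1})n/(M\log2)=O(1).
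\]
These numbers are part of $\Omega$. Take $M$ blocks $\mathsf H_1,\dots,\mathsf H_M$.

Suppose that the level-$l$ clade of a node has probability $p$ given its level-$(l-1)$ clade, and that we observe $k$ level-$l$ bits. By Jensen's inequality over the maps, minus the logarithm of its posterior probability has mean at most $\log(1+2^{-k}/p)\le n+1$. When all $M$ blocks are used, both $k\log2$ and $-\log p$ equal $(R_l-R_{l-1})n+o_P(n)$. Hence $H(X\mid\mathsf H_{1:M})=o(Vn)$.

We also reveal a small amount of side information in rounds. Let $s=\lfloor\sqrt V\rfloor$ and $r_0=\lfloor\sqrt n\rfloor$. Round $r\le r_0$ reveals three things:
\begin{enumerate}
\item[(i)] the quantized positions of all the nodes in a new auxiliary Brownian layer;
\item[(ii)] the tips of the nodes in group $r$, namely $(r-1)s+1,\dots,rs$;
\item[(iii)] $\lceil5\log_2n\rceil$ new bits for each node and level.
\end{enumerate}
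All the rounds together have entropy $O(r_0V\log n)=o(Vn)$. Let $D_{m,r}$ consist of $\bY^{(<m)}$, the blocks $\mathsf H_{m+1},\dots,\mathsf H_M$ and the first $r$ rounds. Since $(D_{m,r},\bY^{(m)})$ and $(D_{m+1,r},\mathsf H_{m+1})$ are the same data, telescoping gives
\begin{equation}\label{tele}
H(X\mid\bY^{(1:M)})\le\sum_{m=1}^M\big\{I(X;\mathsf H_m\mid D_{m,r})-I(X;\bY^{(m)}\mid D_{m,r})\big\}+o(Vn).
\end{equation}

Let $\pi_{m,r}$ be the posterior of $X_V$ given $D_{m,r}$, and put
\[
\Delta_{m,r}=\sum_{l=1}^L\E\sum_{Q\text{ at depth }t_l}\{\pi_{m,r+1}(Q)-\pi_{m,r}(Q)\}^2 .
\]
Martingale increments are orthogonal, so $\sum_r\Delta_{m,r}\le L$. Choose $r<r_0$ with $\sum_m\Delta_{m,r}\le ML/r_0$. Then $\Delta_{m,r}\le r_0^{-1/2}$ for all but $o(M)$ values of $m$. The exceptions contribute $o(Vn)$ to \eqref{tele}. Fix any other $m$, and write $D=D_{m,r}$ and $\pi=\pi_{m,r}$. The estimates below are uniform in this choice. What we prove for node $V$ holds by symmetry for every node $v>r_0s$, and thus for all but $o(V)$ nodes.

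\medskip\noindent\textbf{Step 3. The posterior of one node is close to a small family.}
Let $\cB_p$ consist of the part of $D$ not involving node $V$, the positions $(G_v^{(m)})_{v<V}$, and the tips of the first $p$ nodes of group $r+1$. Call a node \emph{pinned} if its tip is revealed by one of the first $r$ rounds or is among these $p$. The unpinned nodes $u<V$ are exchangeable. Their common entropy $e_p=H(X_u\mid\cB_p)$ lies in $[0,n]$ and is nonincreasing in $p$.

Let $k=\lceil n^2\rceil$. Some $p\le s-k$ has $e_p-e_{p+k}\le2kn/s$, and we set $\cB=\cB_p$. For any $k$ unpinned nodes other than $V$, the expected divergence of their joint posterior from the product of its marginals is
\[
\sum\nolimits_{0\le i<k}(e_p-e_{p+i})\le2k^2n/s=o(1).
\]

Let $N_j$ be the neighborhood of $V$ in network $j<m$. To generate it, declare each $u<V$ a candidate with probability $\rho$, and accept a candidate with probability $\theta(g_j(X_V),g_j(X_u))/\rho$. The candidates are independent of $(X,\cB)$. W.h.p.\ there are at most $k$ of them over all the layers, and they are distinct and unpinned. By Pinsker's inequality, the law of $(\cB,X_V,N_{<m})$ is therefore within $o(1)$ in total variation of the following one: given $(\cB,X_V)$, the events $\{u\in N_j\}$ are independent, with probabilities $\bar\theta_{uj}(g_j(X_V))$, where
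\[
\bar\theta_{uj}(g)=\E[\theta(g,g_j(X_u))\mid\cB]\in[c_q\rho,\rho]
\]
for a constant $c_q>0$.

Let $\Lambda(X_V)$ list the bits and auxiliary positions of node $V$ that belong to $D$. Under the approximating law, the posterior of $X_V$ given $(\cB,D)$ is proportional to
\[
\mathbf 1\{\Lambda(x)=\Lambda(X_V)\}\prod_{j<m}f_j(g_j(x)),\qquad f_j(g)=\prod_{u\in N_j}\frac{\bar\theta_{uj}(g)}\rho\prod_{u\notin N_j}\{1-\bar\theta_{uj}(g)\}.
\]
Here $0\le-\log f_j(g)=O(1+|N_j|)$, so w.h.p.\ all the values $\log f_j(g)$ lie in $[-n,0]$. Round each to the nearest multiple of $n^{-2}$ in that interval, and call the resulting probability measure $\pi'$. W.h.p.\ rounding changes the product by a factor $1+O(M/n^2)$. Hence
\begin{equation}\label{approx}
\E\,\big\|\pi'-\operatorname{Law}(X_V\mid\cB,D)\big\|_{\TV}\longrightarrow0 .
\end{equation}
The map $\Lambda$ takes at most $V$ values. So $\pi'$ belongs to a family $\mathcal F$ of at most $V(n^3+1)^{|\cG|M}=e^{O(n\log n)}$ measures. Although $\pi'$ depends on the paths of layer $m$, the family $\mathcal F$ does not.

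\medskip\noindent\textbf{Step 4. Each ancestor is either known or diffuse.}
Call a clade \emph{heavy} if $\pi'(Q)\ge n^{-4}$, and \emph{light} otherwise. We claim that, for every $l$ and $\eps>0$,
\begin{equation}\label{polar}
\Prob\big\{Q_{X_V}(t_l)\text{ is heavy and }\pi(Q_{X_V}(t_l))<1-\eps\big\}\longrightarrow0 .
\end{equation}
Let $\pi^+$ be the posterior of $X_V$ given $D$, the positions $G^{(m)}$, and items (ii)--(iii) of round $r+1$. Neither layer $m$ nor the auxiliary layer of that round enters $D$. Exchanging these two layers shows that $\E\sum_Q\{\pi^+(Q)-\pi(Q)\}^2\le\Delta_{m,r}\to0$, where the sum is over the clades at depth $t_l$.

There are at most $n^4$ heavy clades at this depth, and their list does not depend on the maps in (iii). The probability that a wrong member of the list matches all the new level-$l$ bits of node $V$ is at most $1/n$. Let $Q'$ be a matching member, if there is one. It is determined by the data defining $\pi^+$, so $\E[1-\pi^+(Q');\,Q'\text{ exists}]\le1/n$. If the true clade is heavy, it equals $Q'$ outside an event of probability $1/n$. This proves \eqref{polar}.

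For each node $v$, let $d_v\in\{0,\dots,L\}$ be the deepest level at which some clade has posterior probability above $1/2$ given $D$, and call that clade $\hat Q_v$. Drop the subscript when $v=V$. By \eqref{approx}, the probability that $X_V\in\hat Q$ and $\hat Q$ is light is at most $n^{-4}+o(1)$. Together with \eqref{polar}, this gives
\[
\tfrac12\,\Prob\{\pi(\hat Q)<1-\eps\}\le\Prob\{X_V\in\hat Q,\ \pi(\hat Q)<1-\eps\}\longrightarrow0 .
\]
Also, every clade at level $d+1$ has $\pi$-mass at most $1/2$. Using \eqref{polar} once more, w.h.p.
\begin{equation}\label{depth}
X_V\in\hat Q,\qquad\hat Q\text{ is heavy},\qquad Q_{X_V}(t_{d+1})\text{ is light if }d<L .
\end{equation}

\medskip\noindent\textbf{Step 5. The information in a block.}
By \eqref{depth}, a bit of node $V$ at a level $l\le d$ can be predicted from $D$ with vanishing error probability. Any other bit has entropy at most $\log2$. The Poisson counts in $\mathsf H_m$ are independent of $D$, so
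\begin{equation}\label{block}
I(X;\mathsf H_m\mid D)\le V\log2\sum\nolimits_l\mu_l\,\Prob(d<l)+o(V)=\frac{Vn}M(1-\E R_d)+o(V).
\end{equation}

\medskip\noindent\textbf{Step 6. The information in a network.}
Let $p_t(x)$ be the law of $q(B_1)$ given that $B_t$ is the position at depth $t$ of the ancestor of $x$ in layer $m$. This is a martingale in $t$ that ends at the point mass at $g_m(x)$. It is almost surely continuous on $[0,1]$, because the cell boundaries of $q$ are null sets. Thus
\[
\omega_L=\E\sup_{|t-t'|\le1/L}\|p_t(x)-p_{t'}(x)\|_{\TV}\longrightarrow0\quad\text{as }L\to\infty .
\]

Fix all of $\Omega$ except the paths of layer $m$, and fix $\nu\in\mathcal F$. Let $\tau_\nu(x)$ be the first grid depth $t_l$ with $\nu(Q_x(t_l))<n^{-4}$, or $1$ if there is none. Each coordinate of
\[
\sum\nolimits_x\nu(x)\{p_1(x)-p_{\tau_\nu(x)}(x)\}
\]
is a sum over the disjoint clades $Q$ at which the mass first falls below $n^{-4}$. Given the paths down to these clades, the terms are independent, centered and bounded by $\nu(Q)$. Since $\sum_Q\nu(Q)^2\le n^{-4}$, Hoeffding's inequality bounds the probability that the sum exceeds $1/n$ in absolute value by $2e^{-n^2/2}$. By a union bound, w.h.p.\ all these sums are at most $1/n$, simultaneously over $\mathcal F$. This applies in particular to $\nu=\pi'$.

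Let $P_v$ be the common value of $p_{t_{d_v}}(x)$ for $x\in\hat Q_v$. By \eqref{approx}, the preceding bound and \eqref{depth},
\[
\E\big\|\operatorname{Law}(G_V^{(m)}\mid\cB,D)-P_V\big\|_{\TV}\le\E\big\|p_{\tau_{\pi'}(X_V)}(X_V)-P_V\big\|_{\TV}+o(1)\le\omega_L+o(1).
\]
The law $P_V$ is determined by $(D,\Omega)$. By convexity and symmetry, the same bound therefore holds for $\E\|\operatorname{Law}(G_v^{(m)}\mid D,G_{<v}^{(m)})-P_v\|_{\TV}$ whenever $v>r_0s$.

Use maximal couplings one node at a time. This couples $G^{(m)}$ with positions that, given $(D,\Omega)$, are independent with laws $P_v$, and the expected fraction of disagreements is at most $\omega_L+o(1)$. Let $\mathcal R(P_1,\dots,P_V)$ be the information between independent positions with these laws and their network. Lemma~\ref{cont} gives
\[
I(X;\bY^{(m)}\mid D)\ge\E\,\mathcal R(P_1,\dots,P_V)-C\sqrt{\omega_L}\,V-o(V).
\]

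The function $\mathcal R/V$ is bounded and symmetric. By Lemma~\ref{cont} and optimal matching, it is continuous in the empirical measure of its arguments, uniformly in $V$. Define $P_v^\circ$ as $P_v$, with the same depths but along independent Brownian paths. The pairs $(d_v,\hat Q_v)$ do not depend on layer $m$. For two uniformly chosen nodes, the paths leading to $\hat Q_v$ and $\hat Q_u$ coincide for a time $o_P(1)$, by \eqref{depth} and $t_{X_vX_u}\to0$. Decorrelation thus gives $V^{-1}\sum_v\{f(P_v)-f(P_v^\circ)\}\to0$ in $L^2$ for every continuous $f$ on the compact simplex of laws on $\cG$. So $P_v$ can be replaced by $P_v^\circ$ at a cost $o(V)$. Undoing the quantization by Lemma~\ref{cont} and applying Lemma~\ref{unequal}, we obtain
\begin{equation}\label{layer}
I(X;\bY^{(m)}\mid D)\ge V\,\E\,\iota_V(t_d)-(\eps_q+C\sqrt{\omega_L})V-o(V).
\end{equation}

\medskip\noindent\textbf{Step 7. Conclusion.}
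The same random level $d$ appears in \eqref{block} and \eqref{layer}, and $R_d\ge A(t_d)$. Hence \eqref{tele} yields
\[
H(X\mid\bY^{(1:M)})\le Vn-V\min_t\{A(t)n+M\iota_V(t)\}+(\eps_q+C\sqrt{\omega_L})MV+o(Vn).
\]
Insert this in \eqref{reduce} and divide by $Vn$. Let $V\to\infty$, then $L\to\infty$, and finally refine $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
\textbf{Part (a).} Put $J_m=I(\bZ^{(m)};\bY^{(m)}\mid\bY^{(<m)})$. This is nonincreasing in $m$ by exchangeability of the layers. By Theorem~\ref{thm:info}, $\sum_{m\le\alpha'n}J_m=Vn\psi(\alpha')+o(Vn)$ for every $\alpha'>0$. Uniqueness of $t^*$ implies that $\psi$ is differentiable at $\alpha$, with derivative $\iota(t^*)$. Comparing $J_M$ with the averages over windows of length $\eps n$ on either side gives $J_M=V\iota(t^*)+o(V)$. Since $I(\bY^{(M)};\bY^{(<M)})=J_1-J_M$, Lemma~\ref{coarse} proves the first claim.

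Now let $t^*<1$, and define $J_m'$ as $J_m$ with $\cP_{t^*}$ added to the conditioning. This is also nonincreasing, and $J_1'\le V\iota(t^*)+o(V)$ by Lemma~\ref{coarse}. With $M'=M+\lceil\eps n\rceil$,
\[
(M'-M)J_M'\ge\sum_{m\le M'}J_m-H(\cP_{t^*})-MJ_1'\ge Vn\{\psi(\alpha+\eps)-\psi(\alpha)-o(1)\}.
\]
Letting $\eps\to0$ shows that $J_1'$ and $J_M'$ both equal $V\iota(t^*)+o(V)$. The two conditional informations in (a) are $J_1'-J_M'$ and $J_M-J_M'$, so both are $o(V)$.

We record a consequence. Write $\bY=\bY^{(M)}$ and $\bar z_v=q(z_v^{(M)}(t^*))$. By Lemma~\ref{coarse}, $I(\bZ;\bY\mid\bar z,\bY^{(<M)})\ge J_M'-o(V)$ and $I(\bZ;\bY\mid\bar z)\le V\iota(t^*)+\eps_qV+o(V)$. Therefore
\begin{equation}\label{two}
I(\bY;\bar z\mid\bY^{(<M)})=o(V),\qquad I(\bY;\bY^{(<M)}\mid\bar z)\le\eps_qV+o(V).
\end{equation}

\medskip\noindent\textbf{Part (b).} By symmetry take $m=M$. Write $\kappa_{t^*}=k(|B_{t^*}-B_{t^*}'|)$. The function $k$ is $1$-Lipschitz. It is also strictly decreasing, since $e^{-|x|}$ is a mixture of Gaussian kernels. For $e=(v,u)$ put $d_e=|z_v(t^*)-z_u(t^*)|$. We first show that
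\begin{equation}\label{var}
\E\operatorname{Var}\{k(d_{12})\mid\bY^{(1:M)}\}\longrightarrow0 .
\end{equation}

Fix $\beta\in(0,1/2]$, and order the dyads so that those among the first $\lfloor\beta V\rfloor$ nodes come first. Call these dyads \emph{early}. Let $a_e=\E[\theta_e\mid\bY^{(<M)},y_{<e}]$, which is a function of the data. If $t^*=1$, then $\sum_e\E\,\kl(\theta_e,a_e)=J_M=o(V)$. Since $\theta_e/\rho=k(d_e)+o(1)$, \eqref{var} follows from \eqref{kl} and exchangeability.

If $t^*<1$, put $b_e=\E[\theta_e\mid\bar z,\bY^{(<M)},y_{<e}]$ and $c_e=\E[\theta_e\mid\bar z,y_{<e}]$. The two informations in \eqref{two} are $\sum_e\E\,\kl(b_e,a_e)$ and $\sum_e\E\,\kl(b_e,c_e)$. By \eqref{kl}, the average of $\E|a_e-c_e|/\rho$ over the early dyads is at most $C\sqrt{\eps_q}/\beta+o(1)$.

Let $k_q(g,g')=\E[\kappa\mid q(B_{t^*})=g,\ q(B_{t^*}')=g']$. For an early dyad $e=(v,u)$, we have
\[
\E|c_e/\rho-k_q(\bar z_v,\bar z_u)|=\E\big[f\cdot\{\theta_e/\rho-k_q(\bar z_v,\bar z_u)\}\big]
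\]
for some function $f(\bar z,y_{<e})$ with values in $[-1,1]$. In the argument of $f$, set to zero all the dyads that touch $v$ or $u$. This changes the expectation by at most $4\beta\lambda$.

Given $\bar z$, the nodes with equal values of $\bar z$ are exchangeable. So we may now replace $\theta_e$ by the average of $\theta_{v'u'}$ over distinct $v',u'>\beta V$ with $\bar z_{v'}=\bar z_v$ and $\bar z_{u'}=\bar z_u$. By decorrelation, such nodes exist w.h.p.\ and this average is $\rho\{k_q(\bar z_v,\bar z_u)+o_P(1)\}$. Finally, $\E|k_q(\bar z_v,\bar z_u)-k(d_e)|\le4\delta_q$. Thus $a_e/\rho$ estimates $k(d_e)$ on the early dyads with mean absolute error at most
\[
C\sqrt{\eps_q}/\beta+4\beta\lambda+4\delta_q+o(1).
\]
Refining $q$ and then letting $\beta\to0$ proves \eqref{var}, by exchangeability.

A posterior draw has the prior as its marginal law. By \eqref{var} and strict monotonicity of $k$, $\tilde d_{12}-d_{12}\to0$ in probability. Gaussian moment bounds then give $\tilde d_{12}^{\,2}-d_{12}^2\to0$ in $L^2$. Let $Z,\tilde Z$ be the centered $K\times V$ matrices of positions at depth $t^*$, with Gram matrices $\Gamma=Z^\top Z$ and $\tilde\Gamma=\tilde Z^\top\tilde Z$. Double centering of the squared distances gives $\E\|\Gamma-\tilde\Gamma\|_F=o(V)$. With $\|\cdot\|_*$ the trace norm,
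\begin{align*}
\min_O\|Z-O\tilde Z\|_F^2&=\operatorname{tr}\Gamma+\operatorname{tr}\tilde\Gamma-2\|\Gamma^{1/2}\tilde\Gamma^{1/2}\|_*\le\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|_F^2\\
&\le\|\Gamma-\tilde\Gamma\|_*\le\sqrt{2K}\,\|\Gamma-\tilde\Gamma\|_F,
\end{align*}
where the second inequality is that of \citet{powers}. The two centroids tend to zero in $L^2$ because $\E t_{12}\to0$. This proves (b).

\medskip\noindent\textbf{Part (c).} Apply Lemma~\ref{rigid} with $t_0=t^*$ and the block-diagonal matrix formed by the minimizers in (b).

\medskip\noindent\textbf{Part (d).} We may assume $t^*<1$. Draw one more layer, and apply \eqref{two} with $M+1$ in place of $M$. Let $\bar z$ and the isolation indicators $w_v$ refer to this layer. Let $\hat p_v$ be the fraction of isolated nodes in the class $\{u:\bar z_u=\bar z_v\}$, and put
\[
T=V^{-1}\sum\nolimits_v(w_v-\hat p_v)(w_{\hat u(v)}-\hat p_{\hat u(v)}).
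\]
Suppose first that $w$ and $\hat u$ were independent given $\bar z$. Given also the counts, the isolated nodes form uniform subsets of the classes. This is the law of independent Bernoulli$(\hat p_v)$ variables, conditioned on an event of probability at least $(V+1)^{-|\cG|}$. The graph with edges $\{v,\hat u(v)\}$ has at most one cycle in each component, so it has a proper $3$-coloring. Apply Hoeffding's inequality to each color, conditionally on the other two. The probability of $|T|>\eps$ would then be at most $6(V+1)^{|\cG|}e^{-\eps^2V/18}$. Under the true law, \eqref{change} and \eqref{two} therefore give
\[
\limsup\E T\le\eps+18\eps_q/\eps^2 .
\]

On the other hand, put $\varphi^*(z)=\E[\varphi(B_1)\mid B_{t^*}=z]$. By \eqref{iso} and decorrelation, the isolated fraction in class $g$ converges in probability to $\E[\varphi(B_1)\mid q(B_{t^*})=g]$. Given $(\Upsilon,\hat u)$, the new layer is a Brownian motion on $\Upsilon$. So each $\hat p_u$ in $T$ can be replaced by $\varphi^*(z_u(t^*))$, at a total expected cost $C\delta_q+o(1)$. Using \eqref{iso} again, together with the orthogonality of martingale increments, we get
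\[
\E T\ge V^{-1}\sum\nolimits_v\E\{\gamma(t_{v\hat u(v)})-\gamma(t^*)\}_+-C\delta_q-o(1).
\]
Refine $q$ and then let $\eps\to0$. The average on the right must tend to zero. Since $\gamma$ is strictly increasing, this proves (d).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Proposition~\ref{prop}, $\iota_V(0)$ is bounded away from zero and infinity for large $V$. It suffices to argue along subsequences on which $\iota_V\to\iota$. The concave function $t+\alpha\iota(t)$ equals $\alpha\iota(0)$ at $0$ and equals $1$ at $1$. Its unique minimizer is thus $1$ if $\alpha\iota(0)>1$, and $0$ if $\alpha\iota(0)<1$. Theorem~\ref{thm:res} gives the claims for $M=\lceil(1+\eps)M^*\rceil$ and $M=\lfloor(1-\eps)M^*\rfloor$.

Additional networks only reduce the expected variance in \eqref{var}, and Lemma~\ref{rigid} needs no upper bound on $M$. This extends (a) to larger $M$. Removing networks only reduces $I(\bY^{(M)};\bY^{(<M)})$ and the class of pairing rules, which extends (b) to smaller $M$.
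\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Since $M\ge1$, we have $A(t)\ge\eps$. Choose $s<t$ with $A(s)=A(t)-\eps/2$, and put $\zeta=\eps/8$. Attach the nodes to the tips by a uniform bijection $X$. Call a depth-$s$ clade \emph{ordinary} if its size lies between $V^{1-A(s)-\zeta}$ and $V^{1-A(s)+\zeta}$. Let $S$ reveal the tree on the tips, the depth-$s$ clade of every node, and the tips of the nodes outside the ordinary clades. Given $S$, the map $X$ consists of independent uniform bijections on the ordinary clades.

Write $\bar\bY=\sum_m\bY^{(m)}$ and $\Theta_e=\sum_m\theta_e^{(m)}$. By data processing, the divergence of a sum of independent Bernoulli variables from the Poisson law with the same mean is at most the sum of their squared means \citep{khj}. The log-ratio of two Poisson mass functions is affine. Hence, for any $\mu_e>0$,
\[
\KL\big(\operatorname{Law}(\bar y_e\mid\bZ)\,\|\,\mathrm{Poisson}(\mu_e)\big)\le M\rho^2+(\Theta_e-\mu_e)^2/\mu_e .
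\]
Unless both endpoints of $e$ lie in the same ordinary clade, $S$ determines their split depth. In that case take $\mu_e=\E[\Theta_e\mid S]\ge cM\rho$. The $M$ terms of $\Theta_e$ are independent given $S$, so the last fraction has mean at most $C\rho$. There are at most $V^{2-A(s)+\zeta}$ other dyads. For these take $\mu_e=M\rho$, which bounds the fraction by $M\rho$. Using the product of these Poisson laws as a reference measure,
\begin{equation}\label{agg}
I(X;\bar\bY\mid S)\le V^2(M\rho^2+C\rho)+V^{2-A(s)+\zeta}M\rho=O(V).
\end{equation}

Call $v$ \emph{successful} if its depth-$s$ clade is ordinary, $|Q_v(t)|\le b:=V^{1-A(t)+\zeta}$, and $t_{v\hat u(v)}\ge t$. By \eqref{growth}, the first two conditions exclude $o(V)$ nodes in expectation. Fix $S$, a deterministic map $\hat u$ and $\beta>0$. If at least $\beta V$ nodes succeed, a $3$-coloring gives a set $U$ of $\lceil\beta V/3\rceil$ successful nodes with $\hat u(U)\cap U=\emptyset$.

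Fix such a set and expose the tips of $\hat u(U)$. Consider an ordinary clade of size $a$ that contains $j$ nodes of $U$. Their targets lie in the same clade, so the number $a'$ of its unexposed tips is at least $\max(j,a/2)$. Each of the $j$ nodes must land in a prescribed set of at most $b$ tips. This has probability at most
\[
\frac{b^j}{a'(a'-1)\cdots(a'-j+1)}\le\Big(\frac{2eb}a\Big)^j\le(2eV^{-\eps/4})^j .
\]
Multiplying over the clades and summing over $U$, the probability of $\beta V$ successes is at most $2^V(2eV^{-\eps/4})^{\beta V/3}$ for large $V$. The same bound holds for any random $\hat u$ that is independent of $X$ given $S$. By \eqref{change} and \eqref{agg}, a rule based on $\bar\bY$ therefore has $\beta V$ successes with probability $O(1/n)$. Since $\beta$ is arbitrary, the rule fails at depth $t$.
\end{proof}

\end{document}
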